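# Understanding the Initial and Final Condensation of Deep Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a convolutional neural network (CNN) is trained from small weights, the kernels within each layer tend to become parallel. Zhou, Zhou, Li and Xu observed this condensation in multi-layer CNNs, both early in training and at its end. They proved it for the early stage of a CNN with one convolution layer. We treat the same model, including its biases and Gaussian initialization, with any number $L\ge2$ of convolution layers. Suppose that the labels are nonconstant and have nonzero mean. For almost all training images, an initialization that is polynomially small in the number of channels makes the kernels of every layer condense onto one line. If the last feature map has enough positions, the loss converges to zero and the condensation lasts for all later times. For $L=2$, and at every depth under a flatness condition on the data, we determine the optimal initialization exponent for condensation in all layers.

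## 1 Introduction

One way to explain why over-parameterized networks generalize is to show that training leads them to simple states. Condensation is such an effect: under small initialization, the input weights of different neurons gather on a few directions, and a wide network acts as a narrow one (Luo et al., 2021). In a CNN, the units that gather are the kernels.

Zhou et al. (2023) studied CNNs with $M$ channels and initial variance $M^{-\gamma}$. Their main theorem assumes one convolution layer, $\gamma>1$, and a spectral gap of a data matrix. It states that during an initial period the relative change of the kernels diverges and their mass concentrates on the leading singular vector. Their experiments go further in two respects. Condensation appears in every layer of a deeper CNN, and it is still present after the data have been fitted.

Their proof linearizes the dynamics at the origin. For $L\ge2$ this linearization contains no kernel, since it couples only the last bias and the readout. The kernels move later, under a multilinear flow of degree $L$. The critical directions of this flow can use several channels, so convergence in direction does not by itself give condensation.

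We prove both extensions for gradient flow on the quadratic loss. An algebraic argument shows that, for generic data, every critical direction using several channels is a strict saddle. A probabilistic argument shows that the flow leaves these saddles before the weights have grown by more than a power of $M$. Finally, we show that the trajectory follows a one-channel network until the end of training.

## 2 Related works

For fully connected networks, Chen et al. (2023) gave a phase diagram of initial condensation with two layers, and Chen and Luo (2024) studied effective dynamics with three layers. Chen, Luo and Wang (2024) followed two-layer networks through the first descent of the loss. Li et al. (2021) and Jacot et al. (2021) described low-rank trajectories of linear networks near the origin.

The closest result at general depth is that of Kumar and Haupt (2025). For a fixed homogeneous network and vanishing initialization, they showed that the weights either become negligible or align with a critical point of a correlation function. We use their correlation function and time rescaling. Our network is not homogeneous, its width grows, and we must prove that the selected critical point is condensed.

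For nonlinear CNNs, Xiang and Chakraborty (2026) proved alignment and convergence with one ReLU convolution layer and signal–noise patch data. For linear networks, Yun et al. (2021) related training to singular vectors of tensors, and Jagadeesan et al. (2022) examined the role of channels. We follow Kohn et al. (2022) in studying kernels through polynomial factorization. Rubruck et al. (2024) showed that biases make networks learn the best constant first, which is the first stage of our analysis.

Our saddle argument adapts the two-trajectory coupling of Jin et al. (2017) to a flow whose only randomness is its initialization. We also use the conservation law of Du et al. (2018), a version of the normalized-margin monotonicity of Lyu and Li (2020), and the classical techniques of logarithmic convexity and asymptotic integration.

## 3 Preliminaries

### 3.1 Some Notations

The Euclidean norm of an array is $|\cdot|$. For a collection of matrices and vectors, $\|\cdot\|$ is the largest operator norm of a member. The entrywise product is $\odot$, and $\mathbb 1$ is the all-ones vector.

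The data, activation, depth and kernel size are fixed, and $M\to\infty$. Constants $c,C>0$, and those in $O(\cdot)$, do not depend on $M$ or on the initialization scale. "With high probability" (w.h.p.) means with probability tending to one. A random $o(1)$ term is bounded w.h.p. by a deterministic sequence tending to zero.

### 3.2 Problem Setup

We use the model of Zhou et al. (2023), with stride one and no padding. The images $x(1),\dots,x(n)$ have $C_0$ channels. Each of the $L\ge2$ convolution layers has $M$ channels. With $u$ a position and $p\in\{0,\dots,m-1\}^2$,

$$x^{[1]}_u=\sum_pW_1(p)x_{u+p}+b_1,\qquad x^{[l]}_u=\sum_pW_l(p)\sigma(x^{[l-1]}_{u+p})+b_l,\qquad f(x,\theta)=\sum_{u\in U}a_u^\top\sigma(x_u^{[L]}).$$

Here $U$ is the set of positions of the last layer, and $P=|U|$. All entries of $\theta=(W,b_1,\dots,b_L,a)$ start as independent $N(0,\varepsilon^2)$ variables and follow

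$$\dot\theta=-\nabla R,\qquad R=\frac1{2n}\sum_{i=1}^n\big(f(x(i),\theta)-y_i\big)^2.$$

Let $\bar y$ be the mean label, and let $R_0=\frac1{2n}\sum_i(y_i-\bar y)^2$ be the loss of the best constant.

For $l\ge2$, a **kernel** is the vector $(W_l(p)_{\beta\beta'})_p\in\mathbb R^{m^2}$ belonging to a pair of channels. For $l=1$, it is the vector in $\mathbb R^{C_0m^2}$ belonging to one output channel. For a unit vector $v$, let $W_{l,v}$ list the inner products of the kernels of layer $l$ with $v$. Thus $|W_{l,v}|=|W_l|$ exactly when all these kernels are multiples of $v$.

## 4 Theory

The first two assumptions are those of Zhou et al. (2023).

**Assumption 1.** The activation $\sigma$ is $C^2$, the derivatives $\sigma'$ and $\sigma''$ are bounded, $\sigma(0)=0$ and $\sigma'(0)=1$.

**Assumption 2.** The limit $\gamma=\lim_{M\to\infty}-\log\varepsilon^2/\log M$ exists and is finite.

The kernels are driven by the pooled covariance between labels and pixels,

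$$h(p)=\frac1{nP}\sum_i\sum_{u\in U}(y_i-\bar y)\,x_{u+p}(i),\qquad p\in\{0,\dots,L(m-1)\}^2.$$

For $\omega\in\mathbb R^M$, put

$$F_\omega(W)=\sum_{p_1,\dots,p_L}\omega^\top W_L(p_L)\cdots W_1(p_1)\,h(p_1+\dots+p_L).$$

Fix a unit vector $\nu$, and let $F=F_\nu$ and $G(W)=F(W)/|W|^L$. Different choices of $\nu$ differ by a change of basis. Both functions are invariant under the rotations $W_l\mapsto O_lW_lO_{l-1}^\top$, where the $O_l$ are orthogonal, $O_0=I$ and $O_L=I$. The word *orbit* refers to this action.

**Definition 1.** A unit vector $W$ is a *critical direction* if $\nabla G(W)=0$ and $G(W)>0$. It is *stable* if also $\nabla^2G(W)\preceq0$. A stable direction is *nondegenerate* if every null vector of $\nabla^2G(W)$ orthogonal to $W$ is tangent to the orbit of $W$. A direction is *one-channel* if

$$W_1(p)=L^{-1/2}\nu_1v_1(p),\qquad W_l(p)=L^{-1/2}v_l(p)\,\nu_l\nu_{l-1}^\top\quad(l\ge2),\tag{1}$$

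for unit kernels $v_l$ and unit vectors $\nu_l\in\mathbb R^M$ with $\nu_L=\nu$. Here $v_1(p)$ is a row of length $C_0$.

**Assumption 3 (Spectral gap).** We have $\bar y\ne0$ and $h\ne0$. At the single width $k_0=2C_0m^{2L}$, every stable direction is nondegenerate.

The last assumption is needed only for the end of training.

**Assumption 4 (Independent feature maps).** For all nonzero kernels $w_1,\dots,w_L$, the $n$ maps $w_L*\cdots*w_1*x(i)\in\mathbb R^P$ and the vector $\mathbb 1$ are linearly independent.

**Proposition 1.**

(a) Under Assumption 3, all stable directions at all widths $M\ge k_0$ are one-channel. Their tuples $(v_1,\dots,v_L)$ belong to a finite set independent of $M$.

(b) Fix nonconstant labels with $\bar y\ne0$. Assumption 3 holds for Lebesgue-almost all images. So does Assumption 4, provided that $n\le P-(C_0+L-1)m^2$.

**Remark 1.** For $L=2$, $G$ is a Rayleigh quotient built from the matrix $Z_{p',(p,j)}=h_j(p+p')$. Its stable directions are the unit vectors of the top eigenspace. These form one orbit when the leading singular value of $Z$ is simple, and otherwise some of them are not one-channel. The nondegeneracy in Assumption 3 is therefore the gap $\lambda_1(Z)>\lambda_2(Z)$, and $v_1,v_2$ are the leading singular vectors.

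**Theorem 1 (Initial condensation).** Under Assumptions 1–3, there is $\gamma_0\in[1,\infty)$, depending only on the data, $\sigma$, $L$ and $m$, with the following property. If $\gamma>\gamma_0$, then w.h.p. there are a time $T_{\rm eff}$ and a stable direction (1) such that $R(T_{\rm eff})=R_0+o(1)$ and

$$\frac{|W_l(T_{\rm eff})-W_l(0)|}{|W_l(0)|}\to\infty,\qquad \frac{|W_{l,v_l}(T_{\rm eff})|}{|W_l(T_{\rm eff})|}\to1.\tag{2}$$

This holds for $l=1$, and it holds for every $l$ if also $\gamma>2$. In these layers, all but a fraction $o(1)$ of the kernels have cosine similarity $\pm1+o(1)$ with $v_l$.

One can take $\gamma_0=1$ if $L=2$. One can also take $\gamma_0=1$ at any depth if

$$\max_p|h(p)-h(0)|\le\eta_*|h(0)|,\tag{3}$$

where $\eta_*>0$ depends only on $L,m,C_0$ and an upper bound for $|\bar y|$.

**Theorem 2 (Final condensation).** Suppose that Assumptions 1–4 hold and $\gamma>\gamma_0$. Then w.h.p. $\theta(t)$ converges as $t\to\infty$ to a point of zero loss, and every layer covered by (2) satisfies

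$$\inf_{t\ge T_{\rm eff}}\ \max_{|v|=1}\frac{|W_{l,v}(t)|}{|W_l(t)|}\to1.\tag{4}$$

If $\gamma_0<\gamma<2$, then every layer $l\ge2$ satisfies instead

$$\sup_{t\ge0}\frac{|W_l(t)-W_l(0)|}{|W_l(0)|}\to0.\tag{5}$$

Relation (2) gives both conclusions of Zhou et al. (2023) for the kernels of every layer of a deep CNN. Relation (4) extends the condensation to the trained network, although the common direction may move. When $\gamma_0=1$, (5) shows that the threshold $2$ is optimal. For $1<\gamma<2$ the first layer condenses, while the other layers remain dominated by their random initial values.

The conditions have a direct meaning for images. With $32\times32$ colour images and $m=L=3$, Proposition 1(b) allows $n\le631$. If $U$ is an $N\times N$ square and the data are bounded, shifting the pooling window gives $|h(p)-h(0)|=O(Lm/N)$. Hence (3) holds for large images whenever $|h(0)|$, which measures the covariance of the label with the mean colour, stays bounded below. As $h$ becomes flat, Lemma 5 gives $v_l\to\pm\mathbb 1/m$ for $l\ge2$. Zhou et al. (2023) measured this all-ones direction in the one-layer case.

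## 5 Conclusion

For generic data, polynomially small initialization condenses the kernels of every layer of a CNN, at any depth. When the feature maps are independent, the condensation lasts until the data are fitted. For $L\ge3$ without (3), our $\gamma_0$ is finite but not explicit, and we do not know whether $\gamma_0=1$ always suffices. The analysis does not cover centred labels, Adam or the cross-entropy loss.

# Appendix

## A Preliminaries

### A.1 Standard Facts

We use the following results.

- A semialgebraic set is a finite union of smooth manifolds. Semialgebraic maps do not increase its dimension. Its dimension is at most that of its image plus the largest dimension of a fibre. Its boundary has smaller dimension than the ambient space. A polynomial has finitely many critical values on a sphere (Bochnak et al., 1998).
- If $\mu$ is a critical value of an analytic function $G$ on a sphere, then $|G-\mu|^{\varpi}\le C|\nabla G|$ wherever $|G-\mu|$ is small, for some $\varpi\in(0,1)$ (Łojasiewicz, 1965, together with compactness).
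- An $N_1\times N_2$ standard Gaussian matrix has operator norm at most $\sqrt{N_1}+\sqrt{N_2}+x$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010).

Throughout, $\gamma>1$ and $\delta:=\varepsilon\sqrt M=M^{-(\gamma-1)/2+o(1)}$. W.h.p. all initial entries are at most $\varepsilon\log M$ in absolute value, and

$$\|\theta(0)\|\le C\delta,\qquad |W_1(0)|\asymp\delta,\qquad |W_l(0)|\asymp M\varepsilon=M^{1-\gamma/2+o(1)}\quad(l\ge2).\tag{6}$$

Changing the signs of $y$ and $a$ if necessary, we assume $\bar y>0$.

### A.2 GD Dynamics

Write $b=b_L$. We call $(a,b)$ the *top* parameters and $(W,b_1,\dots,b_{L-1})$ the *lower* parameters. Let $\rho$ be the norm $\|\cdot\|$ of the lower parameters. Let $\chi\le\rho$ be the largest norm of a row of any of them, and put $\chi_+=\chi+\|b\|_\infty$.

Let $f_i$ be the output on $x(i)$, let $f_0$ be the output on the zero image, and put $e_i=f_i-y_i$. A bar denotes the mean over $i=1,\dots,n$. The superscript "lin" means that $\sigma$ is replaced by the identity. Finally, set

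$$\ell^{[l]}(i)=W_l*\cdots*W_1*x(i),\qquad \omega=\sum_ua_u\odot\sigma'(b),\qquad \operatorname{osc}a=\max_{u,u'}|a_u-a_{u'}|.$$

**Lemma 1.** On any set $\|\theta\|\le C$, the functions $f_i$ and $\nabla f_i$ are bounded and Lipschitz from $\|\cdot\|$ to $|\cdot|$, uniformly in $M$. On this set, with errors measured in $|\cdot|$,

$$f_i-f_0=\sum_u\langle a_u\odot\sigma'(b),\ell^{[L]}_u(i)\rangle+O(\rho^{L+1}),\tag{7}$$

$$\begin{aligned}\dot W&=\nabla F_\omega(W)+O(|\bar e|\rho+\rho^{L-1}\operatorname{osc}a+\rho^L),\\ \dot b_l&=O(|\bar e|\rho+\rho^L)\quad(l<L),\qquad (\dot a,\dot b)=O(|\bar e|+\rho^L),\end{aligned}\tag{8}$$

$$\dot{\bar e}=-|\nabla\bar f|^2\bar e+O(\rho^L),\qquad |\nabla\bar f|\ge|\omega|-C\rho^2,\tag{9}$$

$$\begin{aligned}&|f_i-f_i^{\rm lin}|+|\nabla f_i-\nabla f_i^{\rm lin}|\le C\chi_+\quad(0\le i\le n),\\ &\nabla(f_i-f_0)=\nabla(f_i^{\rm lin}-f_0^{\rm lin})+O(\chi_+\rho^{L-1}).\end{aligned}\tag{10}$$

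*Proof.* The backward variables are

$$z_u^{[L]}=a_u\odot\sigma'(x_u^{[L]}),\qquad z_u^{[l]}=\sigma'(x_u^{[l]})\odot\sum_pW_{l+1}(p)^\top z^{[l+1]}_{u-p},$$

where terms outside the feature map are zero. The gradients are

$$\nabla_{W_l(p)}f=\sum_uz_u^{[l]}\sigma(x_{u+p}^{[l-1]})^\top,\qquad\nabla_{b_l}f=\sum_uz_u^{[l]},\qquad\nabla_{a_u}f=\sigma(x_u^{[L]}),$$

with the image in place of $\sigma(x^{[0]})$. Boundedness and the Lipschitz property follow from Assumption 1 and $|x\odot x'|\le|x||x'|$.

Let $\Delta$ denote the value on $x(i)$ minus the value on the zero image. Forward induction gives

$$|x^{[l]}|\le C\rho,\quad\|x^{[l]}\|_\infty\le C\chi\quad(l<L),\qquad |x_u^{[L]}-b|\le C\rho^2,\quad\|x_u^{[L]}-b\|_\infty\le C\chi\rho.$$

It also gives $|\Delta x^{[l]}|\le C\rho^l$ and $\|\Delta x^{[l]}\|_\infty\le C\chi\rho^{l-1}$ for every $l$. By the mean value theorem,

$$\Delta\sigma(x^{[l]})=\ell^{[l]}+O(\chi\rho^l)\quad(l<L),\qquad\Delta\sigma(x^{[L]})=\sigma'(b)\odot\ell^{[L]}+O(\chi\rho^L).$$

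This proves (7).

Backward induction gives $|z^{[l]}|\le C\rho^{L-l}$ and $|\Delta z^{[l]}|\le C\chi\rho^{L-1}$. It also shows that $z^{[l]}$ is within $C\chi\rho^{L-l}$ of the linear backpropagation of $a_u\odot\sigma'(b)$. Hence $\nabla_W(f_i-f_0)$ equals the $W$-gradient of the sum in (7), up to $O(\chi\rho^{L-1})$. The bias components of $\nabla(f_i-f_0)$ are $O(\chi\rho^{L-1})$, and its $a$-component is $\Delta\sigma(x^{[L]})$. Since all preactivation entries are $O(\chi_+)$, we obtain (10).

For (8) and (9), substitute these estimates into

$$\dot\theta=-\bar e\,\nabla\bar f-\frac1n\sum_i(e_i-\bar e)\nabla(f_i-f_0).$$

Here $e_i-\bar e=\bar y-y_i+O(\rho^L)$. The lower components of $\nabla\bar f$ are $O(\rho)$, and $\nabla_b\bar f=\omega+O(\rho^2)$. ∎

## B Stable Directions

Identify a kernel with the polynomial $\sum_pw(p)\zeta^p$ in $\zeta=(\zeta_1,\zeta_2)$. Then

$$F=\langle h,E(W)\rangle,\qquad E(W)=\nu^\top W_L(\zeta)\cdots W_1(\zeta).$$

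The pairing is that of coefficients in the space $\mathcal H$ of rows of $C_0$ polynomials of degree at most $L(m-1)$ in each variable. At a critical direction with value $\mu$,

$$\nabla F=L\mu W,\qquad\nabla^2G[\xi,\xi]=\nabla^2F[\xi,\xi]-L\mu|\xi|^2\quad(\xi\perp W).\tag{11}$$

Since $F$ is linear in each layer, $|W_l|^2=1/L$.

### B.1 Reduction to One Channel

**Lemma 2.** Let $W$ be stable. Suppose that $dE(\xi)=0$ for every null vector $\xi\perp W$ of $\nabla^2G(W)$. Then $W$ is one-channel. In particular, nondegenerate stable directions are one-channel.

*Proof.* Fix $l<L$, and put

$$\Gamma_l=\sum_pW_l(p)W_l(p)^\top,\qquad\Gamma_l'=\sum_pW_{l+1}(p)^\top W_{l+1}(p).$$

Let $A^\top=\nu^\top W_L\cdots W_{l+1}$ and $S=W_l\cdots W_1$, as polynomial matrices. For every matrix $X$, (11) gives

$$\langle h,A^\top XS\rangle=L\mu\operatorname{tr}(X\Gamma_l)=L\mu\operatorname{tr}(X\Gamma_l').\tag{12}$$

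Thus $\Gamma_l=\Gamma_l'$.

Let $X$ be symmetric with $\operatorname{tr}(X\Gamma_l)=0$. Let $\xi$ have the components $XW_l$ and $W_{l+1}X$ in layers $l$ and $l+1$, and zero elsewhere. Then $\xi\perp W$, and (12) gives

$$\nabla^2F[\xi,\xi]=2L\mu\operatorname{tr}(X^2\Gamma_l)=L\mu|\xi|^2.$$

Since $\nabla^2G$ is semidefinite, $\xi$ is a null vector. Therefore $2A^\top XS=dE(\xi)=0$.

Suppose that $\Gamma_l$ has two positive eigenvalues $g_1,g_2$, and work in an eigenbasis. The choices $X=g_2\mathbf e_1\mathbf e_1^\top-g_1\mathbf e_2\mathbf e_2^\top$ and $X=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$ give

$$g_2A_1S_1=g_1A_2S_2,\qquad A_1S_2=-A_2S_1.$$

Hence $(g_2A_1^2+g_1A_2^2)S_1=0$. For real polynomials this forces $A_1=0$ or $S_1=0$. But (12) gives $\langle h,A_1S_1\rangle=L\mu g_1\ne0$.

So every $\Gamma_l=\Gamma'_l$ has rank one. By (11), the columns of $W_L$ are multiples of $\nu$, and (1) follows. The last claim holds because $E$ is constant on orbits. ∎

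For a tuple $v$ of unit kernels, put $\pi(v)=v_1\cdots v_L$. On tangent vectors, which satisfy $\dot v_l\perp v_l$, define

$$Q_h[\dot v,\dot v']=\sum_{j\ne k}\Big\langle h,\dot v_j\dot v_k'\prod_{l\ne j,k}v_l\Big\rangle-\langle h,\pi(v)\rangle\langle\dot v,\dot v'\rangle.$$

**Lemma 3.** Let $M\ge2$. A one-channel critical direction is stable if and only if $Q_h\preceq0$. It is stable and nondegenerate if and only if $Q_h\prec0$. The set of its Hessian eigenvalues does not depend on $M$.

*Proof.* Take every $\nu_l=\mathbf e_1$, and put $\lambda=\langle h,\pi(v)\rangle>0$. Criticality gives $\langle h,d\pi(\dot v)\rangle=0$ for tangent $\dot v$. Each monomial of $F$ is a path through the channels. Therefore $L^{L/2-1}\nabla^2G$, restricted to $W^\perp$, splits into three kinds of orthogonal blocks.

1. Perturb the existing kernels by $s_lv_l+\dot v_l$, with $\sum_ls_l=0$. The form is $-2\lambda\sum_ls_l^2+Q_h[\dot v,\dot v]$.
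2. For $l<L$ and $\beta>1$, give channel $\beta$ of layer $l$ an incoming kernel $sv_l+\dot v_l$ from the existing channel, or from the image if $l=1$. Give it an outgoing kernel $s'v_{l+1}+\dot v_{l+1}$ to the existing channel. The form is $-\lambda(s-s')^2+Q_h[\dot v,\dot v]$, where the other components of $\dot v$ are zero.
3. On all remaining entries, the form is $-\lambda I$.

The vectors with $s=s'$ and $\dot v=0$ in the blocks of the second kind span the tangent space of the orbit. Increasing $M$ only repeats blocks. ∎

### B.2 Estimates Uniform in the Width

Given $W$ and $1\le l<L$, let $U_l$ be spanned by the columns of all the products

$$W_l(p_l)\cdots W_1(p_1)\qquad\text{and}\qquad W_{l+1}(p_{l+1})^\top\cdots W_L(p_L)^\top\nu.$$

Then $\dim U_l\le k_0$. Put $U_0=\mathbb R^{C_0}$ and $U_L=\mathbb R\nu$, and let $\Pi_l$ project onto $U_l$. The *compression* $W_l'=\Pi_lW_l\Pi_{l-1}$ leaves all these products unchanged. It therefore preserves $F$ and $\nabla F$.

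Enlarge $U_1,\dots,U_L$ to dimension $k_0$. This places $W'$ in a copy of the parameter space of width $k_0$. In this copy, choose a unit array $\mathsf n$ that is supported in the last layer and has columns orthogonal to $\nu$. The function $F$ does not depend on this coordinate. If $|W'|\le1$, then $\widetilde W=W'+(1-|W'|^2)^{1/2}\mathsf n$ is a unit vector of width $k_0$, and

$$G(\widetilde W)=F(W),\qquad|\nabla G(\widetilde W)|^2=|\nabla F(W)|^2-L^2F(W)^2.\tag{13}$$

Near the unit sphere, the first three derivatives of $G$ are bounded uniformly in $M$.

**Lemma 4.** Under Assumption 3, Proposition 1(a) holds. Moreover, for each $c_0>0$ there are $\kappa,d_0,\ell_0>0$ such that the following statements hold for all $M\ge k_0$.

(a) A unit vector $Y$ with $G(Y)\ge c_0$ and $|\nabla G(Y)|=o(1)$ is within $o(1)$ of a critical direction.

(b) At an unstable critical direction, $\nabla^2G$ has an eigenvalue of at least $\kappa$.

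(c) Let a unit vector $Y$ have distance $d\le d_0$ from a stable orbit, with nearest point $W$. Then $\langle Y-W,\nabla G(Y)\rangle\le-\kappa d^2$.

(d) Every trajectory of $Y'=\nabla G(Y)$ in $\{|Y|=1,\ G\ge c_0\}$ has length at most $\ell_0$.

*Proof.* First take $M=k_0$. There are finitely many critical values, so the critical directions form a compact set. The stable ones form a closed subset. By nondegeneracy, each stable orbit is isolated in the critical set. Hence there are finitely many stable orbits, and the unstable directions form a compact set. Compactness gives (a) and (b). The length in (d) equals $\int dG/|\nabla G|$, which is bounded by the Łojasiewicz inequality.

Now take $M\ge k_0$. By (11), a critical direction equals its compression, so it comes from width $k_0$. If it is unstable there, it keeps its unstable vector. If it is stable there, Lemmas 2 and 3 show that it is one-channel, stable and nondegenerate at width $M$, with the same eigenvalues. This proves Proposition 1(a) and part (b).

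In (c), $Y-W$ is normal to the orbit, and its component along $W$ is $-d^2/2$. Taylor expansion gives the claim after decreasing $\kappa$.

For a unit vector $Y$, (13) shows that $Y$ and $\widetilde Y$ have the same values of $G$ and $|\nabla G|$. This transfers the Łojasiewicz inequality, and hence (d). Critical directions are orthogonal to $\mathsf n$. So if $\widetilde Y$ is within $\iota$ of one, then $Y$ is within $2\iota$ of it. This transfers (a). ∎

**Lemma 5.** Under Assumption 3, for each $c_0>0$ there is $\eta_*=\eta_*(c_0,L,m,C_0)>0$ with the following property. If $|h(0)|=1$ and (3) holds, then every critical direction with value at least $c_0$ is stable. As the left side of (3) tends to zero, these directions satisfy $v_l\to\pm\mathbb 1/m$ for $l\ge2$.

*Proof.* It suffices to work at width $k_0$. Rotating the input channels, we may fix $h(0)$. Let $h_0$ be the constant array with this value.

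For $h_0$, the function $F$ depends only on the sums $\sum_pW_l(p)$. Hence $\nabla_{W_l(p)}F$ has rank one and does not depend on $p$. By (11), the critical directions form a single orbit, with $v_1(p)=h(0)^\top/m$ and $v_l=\mathbb 1/m$ for $l\ge2$. On this orbit $Q_{h_0}=-\lambda I$, so the orbit is nondegenerate.

Fix a point $W^0$ on it. For $h$ near $h_0$, compactness places every critical direction with value at least $c_0$ near this orbit. After rotation and scaling, such a direction equals $W^0+\xi$, where $\xi$ is small and orthogonal to both $W^0$ and the orbit. On this slice $G$ is strictly concave near $W^0$, so it has at most one critical point there. All the directions in question therefore lie on the orbit of a global maximizer. ∎

### B.3 Proof of Proposition 1(b)

Convolution with a nonzero kernel is surjective, because its transpose is multiplication by a nonzero polynomial. In particular, the linear map from the images to $h$ is surjective. For Assumption 3, it is therefore enough to exclude a null set of $h\in\mathcal H$. We work at width $k_0$ and write $G_h$ to show the dependence on $h$.

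**Step 1: null vectors preserve $E$.** Split the semialgebraic set

$$\{(W,h):|W|=1,\ \nabla G_h(W)=0\}$$

into finitely many manifolds. By Sard's theorem, almost every $h$ is a regular value of the projection from each of them. For such $h$, each critical $W$ and each $\dot h\in\mathcal H$ admit a vector $\dot W$ with

$$\nabla^2G_h(W)\dot W+\nabla G_{\dot h}(W)=0.$$

Pairing with a null vector $\xi\perp W$ gives $\langle\dot h,dE(\xi)\rangle=0$. Thus $dE(\xi)=0$, and Lemma 2 shows that every stable direction is one-channel. By the first block in Lemma 3, each null vector of its form $Q_h$ satisfies $d\pi(\dot v)=0$.

**Step 2: a dimension count.** Factor the members of a tuple $v$ over $\mathbb R$. Let $g_0$ be the row obtained by dividing $v_1$ by the greatest common divisor of its entries. Let $g_1,\dots,g_J$ be the pairwise nonproportional irreducible factors of this divisor and of $v_2,\dots,v_L$. Then $\pi(v)=\pi_0g_0$ for a scalar polynomial $\pi_0$.

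Let $\mathcal P_k$ consist of the polynomials, or rows if $k=0$, whose degree in each variable is at most that of $g_k$. There are finitely many patterns of degrees and multiplicities. The tuples with a given pattern form a semialgebraic set of dimension at most

$$d=\sum_{k=0}^J(\dim\mathcal P_k-1).$$

Varying one factor at a time shows that

$$I_v:=\mathbb R\pi(v)+\operatorname{im}d\pi\ \supset\ I_v^0:=\pi_0\Big(\mathcal P_0+\sum_{k\ge1}g_0\mathcal P_k/g_k\Big).$$

A relation $p_0+g_0\sum_{k\ge1}p_k/g_k=0$ forces $g_k\mid p_k$, and hence $p_k\in\mathbb Rg_k$, for each $k\ge1$. The relations thus form a space of dimension $J$, and $\dim I_v^0=d+1$.

Put $N_v=(\operatorname{im}d\pi)^\perp$ and $\mathcal C_v=\{h\in N_v:Q_h\preceq0\}$. Then $\dim N_v\le\dim\mathcal H-d$, with strict inequality if $I_v\ne I_v^0$.

Call $(v,h)$ exceptional if $h\in N_v$ and either $I_v\ne I_v^0$ or $h$ lies on the boundary of $\mathcal C_v$ in $N_v$. For each pattern, the exceptional pairs form a semialgebraic set. Its fibres over $v$ have dimension less than $\dim\mathcal H-d$. Its projection to $\mathcal H$ is therefore a null set, which we exclude.

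**Step 3: nondegeneracy.** Let $v$ belong to a stable direction, and let $\dot v$ be a null vector of $Q_h$. By Step 2, $h$ is interior to $\mathcal C_v$ in $N_v$. The linear function $h'\mapsto Q_{h'}[\dot v,\dot v]$ on $N_v$ is nonpositive near $h$ and vanishes at $h$, so it vanishes identically. Semidefiniteness gives $Q_{h'}[\dot v,\cdot]=0$ near $h$, and linearity extends this to all of $N_v$.

Fix $l\ge2$ and put $\phi=\dot v_l/v_l$. Test against the vector whose only nonzero component is $\dot v_l$. Since $d\pi(\dot v)=0$, we obtain

$$\langle h',(\phi^2+|\dot v_l|^2)\pi(v)\rangle=0\qquad\text{for all }h'\in N_v.$$

Thus $\phi^2\pi(v)\in I_v=I_v^0$, which means that

$$\phi^2g_0=p_0+g_0\sum_{k\ge1}p_k/g_k,\qquad p_k\in\mathcal P_k.$$

The right side has at most a simple pole along each $g_k$. A pole of $\phi$ would give a pole of order at least two in some entry on the left. So $\phi$ is a polynomial, and comparing degrees in each variable shows that it is constant.

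Since $\dot v_l\perp v_l$, we get $\dot v_l=0$ for every $l\ge2$. Then $d\pi(\dot v)=0$ gives $\dot v_1=0$. Hence $Q_h\prec0$, and Lemma 3 gives Assumption 3.

**Step 4: Assumption 4.** Fix unit kernels $w_l$ and a unit vector $t\in\mathbb R^n$. By surjectivity, the condition

$$\sum_it_i\,w_L*\cdots*w_1*x(i)\in\mathbb R\mathbb 1$$

has codimension $P-1$ in the space of images. The pairs $(w,t)$ form a set of dimension $(C_0+L-1)m^2-L+n-1<P-1$. The images that satisfy one of these conditions therefore form a null set. ∎

## C Effective Dynamics

In this section $L\ge3$, and we study $\dot V=\nabla F(V)$. The initial value $X$ has independent layers. The entries of $X_1,\dots,X_{L-1}$ are independent $N(0,1/M)$ variables. The vectors $(X_L(p)\mathbf e_\beta)_p$, for $\beta\le M$, are independent and identically distributed centred Gaussians. Their covariance lies between $K^{-2}I/M$ and $K^2I/M$, for a constant $K\ge1$.

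### C.1 Growth of the Weights

W.h.p. $X$ belongs to

$$\mathcal G=\{X:\ \|X\|\le C,\ |F(X)|\le M^{-1/4},\ |\nabla F(X)|\ge|h|/2\}.$$

To see this, write $\nabla_{X_L(p)}F=\nu\phi_p^\top$. For fixed vectors $z_p$ and $l<L$, the sum $\sum_pX_l(p)z_p$ has law $N(0,\sum_p|z_p|^2I/M)$. Induction on the layers gives

$$|\phi_p|^2=\sum_{p_1,\dots,p_{L-1}}|h(p+p_1+\dots+p_{L-1})|^2+o(1).$$

So $|\nabla F|^2\ge|h|^2-o(1)$. Given the first $L-1$ layers, $F(X)$ is a centred Gaussian variable with variance $O(1/M)$.

**Lemma 6.** There is a constant $C_1\ge1$ such that the following holds for $X\in\mathcal G$. Put

$$r^2=L(|V_1|^2+C_1),\qquad d\tau=r^{L-2}dt,\qquad J=F(V)/r^L.$$

The solution exists for all $\tau\ge0$. It satisfies $\|V\|\le r$, $|V-X|\le Cr$, $|V|^2=r^2+O(M)$, and

$$\frac{d\log r}{d\tau}=LJ,\qquad\frac{dJ}{d\tau}=\big|\nabla G\big(\widetilde{V/r}\big)\big|^2.\tag{14}$$

After an initial interval of bounded length in $\tau$, we have $c_0\le J\le C$. The constants depend only on $L,m,C_0,K$ and on upper and lower bounds for $|h|$.

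*Proof.* For every matrix $S$ we have $\langle SV_l,\nabla_lF\rangle=\langle V_{l+1}S,\nabla_{l+1}F\rangle$. Hence the differences $\Gamma_l'-\Gamma_l$ are conserved, and their operator norms are at most $C$.

Let $s_l(k)$ be the maximum of $|\Pi V_l|^2$ over orthogonal projections $\Pi$ of rank at most $k$. Clearly $s_1(k)\le|V_1|^2$. The rows of the matrices $\Pi V_{l+1}(p)$ span a space of dimension at most $km^2$. If $\Pi'$ projects onto this space, then

$$|\Pi V_{l+1}|^2\le\operatorname{tr}(\Pi'\Gamma_l')\le s_l(km^2)+Ckm^2.$$

By induction, we can choose $C_1$ so that

$$s_l(k_0+1)\le r^2/L\qquad\text{for every }l.\tag{15}$$

In particular, $\|V\|\le r$, and the compression satisfies $|V'|\le r$.

Now $\frac{d}{dt}|V_l|^2=2F$ and $\dot F=|\nabla F|^2$. Together with (13), these identities give (14). They also show that $|V|^2-r^2$ is constant.

For a short fixed time, $|\nabla F|\ge|h|/4$. At the end of this time $J\ge c_0$, and $J$ is nondecreasing by (14). Finally, $|J|\le C$ and $|dV/d\tau|\le Cr$. These bounds and the exponential growth of $r$ give the remaining claims. ∎

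### C.2 Escape from Saddles

Call a random unit vector *spread* if, up to sign, it is within $o(1)$ of a uniformly distributed unit vector. The entries of a spread vector are $o(1)$.

**Proposition 2.** There is a constant $k$ such that w.h.p. the flow reaches a point with

$$\|V-\Lambda W^*\|=o(\Lambda),\qquad \Lambda=r\to\infty,\qquad\Lambda\le M^k,$$

where $W^*$ is stable and $\nu_1,\dots,\nu_{L-1}$ are spread. If (3) holds with a suitable $\eta_*=\eta_*(L,m,C_0,K)$, then one can take $\Lambda\le(\log M)^C$.

*Proof.* **Step 1: division into stages.** In the time $|V|^{L-2}dt$, the direction $Y=V/|V|$ solves $Y'=\nabla G(Y)$, and $(\log|V|)'=LG\le C$. By Lemma 6, $G\ge c_0/2$ once $|V|\ge M^2$.

Fix a small constant $\iota>0$ and an integer $N_0\ge\ell_0/\iota$. We will choose constants $2=k_1<\dots<k_{N_0+1}$ recursively. Stage $j$ is the period in which $M^{k_j}\le|V|\le M^{k_{j+1}}$.

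By Lemma 4(d), the curve $Y$ has length at most $\iota$ in some stage. This stage lasts for a time of at least $c\log M$, so it contains a point with $|\nabla G|=o(1)$. By Lemma 4(a), that point is within $o(1)$ of a critical direction.

Let $A_j\subset\mathcal G$ consist of the initial values for which stage $j$ has length at most $\iota$ and stays within $2\iota$ of some unstable critical direction. To show that the direction just found is stable w.h.p., it suffices to prove that $\Pr(A_j)\to0$ for each $j$.

**Step 2: $A_j$ is locally thin.** Fix $X\in A_j$, and let $W^\dagger$ be the corresponding unstable direction. Take a unit eigenvector $\psi\perp W^\dagger$ of $\nabla^2G(W^\dagger)$ with eigenvalue at least $\kappa$. Let $t_*$ be the time at which $|V|=2M^{k_j}$, and let $\varphi$ be the flow map for this fixed time.

Within distance one of the trajectory, the second and third derivatives of $F$ are at most $Cr^{L-2}$. Also $\int_0^{t_*}r^{L-2}dt\le Ck_j\log M$. Grönwall's inequality therefore gives a constant $k'$, depending on $k_j$ but not on $k_{j+1}$, such that $\varphi$ is defined on the ball of radius $M^{-k'}$ about $X$ and satisfies there

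$$\|D\varphi\|,\ \|(D\varphi)^{-1}\|,\ \|D^2\varphi\|\le M^{k'}.$$

Choose a unit vector $\psi_0$ with $D\varphi(X)\psi_0=\varkappa\psi$ and $\varkappa\ge M^{-k'}$. On the ball $\mathcal B$ of radius $M^{-3k'}$ about $X$, we have $D\varphi\,\psi_0=\varkappa(\psi+o(1))$.

Suppose that $X^1$ and $X^2=X^1+s\psi_0$ both lie in $A_j\cap\mathcal B$, with $s\ne0$. Their images under $\varphi$ are within $o(1)$ of $\varphi(X)$. The directions $Y^1,Y^2$ of these images satisfy

$$\Delta:=Y^2-Y^1=\frac{s\varkappa}{2M^{k_j}}\big(\psi+O(\iota)\big).$$

Run the spherical flow from both directions for a time $\tau_*=c(k_{j+1}-k_j-1)\log M$. Both trajectories remain in their stage $j$, so both have length at most $\iota$. We have

$$\Delta'=H\Delta,\qquad H=\int_0^1\nabla^2G(Y^1+x\Delta)\,dx,\qquad\int_0^{\tau_*}\|H'\|\le C\iota.$$

Since $H$ is symmetric, the quotient $\mathcal R=\langle\Delta,H\Delta\rangle/|\Delta|^2$ obeys

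$$\mathcal R'=2\Big(\frac{|H\Delta|^2}{|\Delta|^2}-\mathcal R^2\Big)+\frac{\langle\Delta,H'\Delta\rangle}{|\Delta|^2}\ge-\|H'\|.$$

Thus $\mathcal R\ge\kappa-C\iota$ throughout. This constant $C$ does not depend on the $k_j$, so $\iota$ can be fixed in advance to give $\mathcal R\ge\kappa/2$. Since $(\log|\Delta|)'=\mathcal R$ and $|\Delta|\le2$,

$$|s|\le CM^{k'+k_j}e^{-\kappa\tau_*/2}\le M^{-3k'-3},\tag{16}$$

once $k_{j+1}$ is chosen large enough.

**Step 3: a locally thin set has small probability.** Let $\widehat X$ be an independent copy of $X$. Put $\vartheta=M^{-3k'-1}$ and

$$X^\sharp=\sqrt{1-\vartheta^2}\,X+\vartheta\widehat X.$$

The pair $(X,X^\sharp)$ can be realized as two conditionally independent and identically distributed variables, given a common Gaussian component. Jensen's inequality gives

$$\Pr(A_j)^2\le\Pr(X\in A_j,\ X^\sharp\in A_j).$$

Fix $X\in A_j$. Since $|X|\le C\sqrt M$, we have $X^\sharp\in\mathcal B$ with probability $1-o(1)$, uniformly in $X$. Condition also on the component of $\widehat X$ orthogonal to $\psi_0$. The remaining coordinate is Gaussian with variance at least $c/M$. By (16), the event $X^\sharp\in A_j\cap\mathcal B$ confines this coordinate to an interval of length $M^{-2}$, which has probability $O(M^{-3/2})$. Hence $\Pr(A_j)\to0$.

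**Step 4: flat data.** Rescale time so that $|h(0)|=1$, and take $\eta_*$ from Lemma 5 for the value $c_0/2$. By (14), there is a time $\tau\in[\log\log M,\,2\log\log M]$ with $|\nabla G(\widetilde{V/r})|=o(1)$. At this time $r\to\infty$ and $r\le(\log M)^C$. Lemmas 4(a) and 5 give a stable $W^*$ with $|V'/r-W^*|=o(1)$, where $V'$ is the compression.

For a unit vector $z$, apply (15) to the projection onto $U_l+\mathbb Rz$. Since $V_l'\perp V_l-V_l'$, we get

$$|z^\top(V_l-V_l')|^2\le r^2/L-|V_l'|^2=o(r^2).$$

Hence $\|V/r-W^*\|=o(1)$.

**Step 5: the channel vectors.** In either case, choose deterministic sequences $\Lambda_M\to\infty$ and $\iota_M\to0$ slowly enough. Stop at the first time when $r\ge\Lambda_M$ and $V/r$ is within $\iota_M$ of a stable direction in $\|\cdot\|$. W.h.p. this happens no later than the time found above.

The stopping rule and the law of $X$ are invariant under rotations. At the stopping time, the leading eigenvector of $\Gamma_l$, with a random sign, is therefore uniformly distributed for each $l<L$. It is within $o(1)$ of $\pm\nu_l$. ∎

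## D Difference between Real and Effective Dynamics

### D.1 Fitting the Mean

Set the lower parameters to zero. The top parameters then follow the gradient flow of $\hat e^2/2$, where

$$\hat e=\sum_ua_u^\top\sigma(b)-\bar y.$$

We call this the *reference flow*, start it at $(a,b)(0)$, and write $\hat\omega$ for its vector $\omega$. Along this flow, $\operatorname{osc}a=O(\delta)$ is constant. Also $\dot{\hat e}=-|\nabla\hat e|^2\hat e$, so w.h.p. $\hat e$ is negative and increasing.

Put $q=P^{-1/2}\sum_ua_u$ and $ds=\sqrt P|\hat e|\,dt$. In the time $s$ the channels decouple:

$$\frac{dq_\beta}{ds}=\sigma(b_\beta),\qquad\frac{db_\beta}{ds}=q_\beta\sigma'(b_\beta).$$

The nonlinear terms are quadratic. For $e^s\le C/\delta$, every initial entry multiplied by $e^s$ is $O(\log M/\sqrt M)$. Grönwall's inequality in each channel shows that all entries remain $o(1)$ and that

$$q=q(0)\cosh s+b(0)\sinh s+o(\delta e^s),\qquad b=q(0)\sinh s+b(0)\cosh s+o(\delta e^s).$$

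By the law of large numbers, $\hat e=\sqrt P\,\delta^2(\sinh2s+o(e^{2s}))-\bar y$. Thus $s$ increases to a limit $s_\infty$ with $\sqrt P\,\delta^2e^{2s_\infty}=2\bar y+o(1)$.

Let $(a^\infty,b^\infty)$ be the limit of the reference flow, with $a$ replaced by its spatial mean. Write $\hat\omega(\infty)=\alpha\nu$ with $|\nu|=1$. From now on, $F$ is defined with this $\nu$. The formulas above show that $\alpha\asymp1$ and that $\nu$ is spread. They also show that $Pa_u^\infty=\alpha\nu+o(1)$ and that $b^\infty$ is within $o(1)$ of $\mathbb R\nu$. Moreover,

$$\int_0^\infty|\hat e||\hat\omega|\,dt=\int_0^{s_\infty}|q\odot\sigma'(b)|\,ds\le2\sqrt{\bar y}.\tag{17}$$

Let $t_0$ be the time at which $\hat e=-\bar y/2$. Then $t_0=O(\log(1/\delta))$ and $\int_0^{t_0}|\hat\omega|\,dt\le C$. After $t_0$ we have $|\nabla\hat e|\ge|\hat\omega|\ge c$, so the reference flow converges at the rate $Ce^{-c(t-t_0)}$.

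### D.2 Reaching a Stable Direction

**Proposition 3.** There is $\gamma_0$ as described in Theorem 1, and there is $\varsigma>0$, such that the following holds for $\gamma>\gamma_0$. W.h.p. there are a time $t_2$, a scale $r_2\in[\delta,\delta^{1/2}]$ and a stable direction $W^*$ with spread $\nu_1,\dots,\nu_L$, such that at time $t_2$

$$\|W-r_2W^*\|+\sum_{l<L}|b_l|=o(r_2),\qquad|\bar e|\le\delta^\varsigma r_2^{L-2},\qquad|(a,b)-(a^\infty,b^\infty)|\le\delta^\varsigma.$$

In addition, $|W(t)-W(0)|\le\delta^\varsigma$ for all $t\le t_2$.

*Proof.* We condition on $(a,b)(0)$.

**Step 1: comparison with the reference flow.** Work on $t\le\log^2\delta$, as long as $\rho\le\delta^{4/5}$ and the top parameters are within $\delta^{1/2}$ of the reference flow. The real and reference vector fields for $(a,b)$ differ by $O(\rho^2)$. In this region,

$$-\nabla^2(\hat e^2/2)\preceq-\hat e\,\nabla^2\hat e\preceq\big((1+o(1))\sqrt P|\hat e(t)|+C\delta^{1/2}\big)I,$$

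where $\hat e(t)$ is evaluated on the reference flow. The integral of this rate is at most $(1+o(1))\log(1/\delta)$. So the error in the top parameters is at most $\delta^{8/5-1-o(1)}=o(\delta^{1/2})$.

Form a matrix $\Theta$ whose column $\beta$ lists $(W_L(p)\mathbf e_\beta)_p$ and $b_{L-1,\beta}$. If $L=2$, include the kernel of channel $\beta$ of the first layer as well. The gradient formulas in Lemma 1 give

$$\dot\Theta=\mathcal A(t)\Theta+O(\delta^{13/10}).$$

All other lower parameters have velocity $O(\delta^{8/5})$. Here $\mathcal A(t)\Theta$ is the gradient of the quadratic form

$$\begin{cases}-\hat e\sum_p\hat\omega^\top W_L(p)b_{L-1},&L\ge3,\\[2pt] F_{\hat\omega}(W)-\dfrac{\hat e}{nP}\sum_{i,u,p}\hat\omega^\top W_2(p)x^{[1]}_{u+p}(i),&L=2.\end{cases}$$

Let $\Phi(t,t')$ be the propagator of $\mathcal A$. It is independent of the lower initial values. On each interval used below, we will have $\|\Phi\|\le C\delta^{-1/10}$. Duhamel's formula then gives

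$$|\Theta(t)-\Phi(t,0)\Theta(0)|\le\delta^{9/8},\tag{18}$$

and the other lower parameters move by at most $\delta^{9/8}$. In particular $\rho\le C\delta^{9/10}$, so the trajectory stays in the region.

**Step 2: the case $L=2$.** By D.1,

$$\int_0^{t_0}\|\mathcal A\|\,dt\le C,\qquad\|\mathcal A(t)-\mathcal A_\infty\|\le Ce^{-c(t-t_0)}\quad(t\ge t_0).$$

The nonzero eigenvalues of the symmetric matrix $\mathcal A_\infty$ are $\pm\alpha\lambda_j(Z)$. By Remark 1, the largest eigenvalue $\lambda=\alpha\lambda_1(Z)$ is simple. Let $\psi$ be its unit eigenvector.

Choose $t_1=t_0+O(1)$ with $\int_{t_1}^\infty\|\mathcal A-\mathcal A_\infty\|\,dt\le1/4$. The matrix $\Psi(t)=e^{-\lambda(t-t_1)}\Phi(t,t_1)$ has norm at most $e^{1/4}$. By Duhamel's formula, $(I-\psi\psi^\top)\Psi(t)$ decays exponentially, and

$$|\psi^\top\Psi(t)-\psi^\top|\le e^{1/4}/4<1/2.$$

Also $\|\Phi(t_1,0)^{\pm1}\|\le C$. Put $t_2=t_1+\log(1/\delta)/(10\lambda)$. The bound on $\Phi$ required in Step 1 holds up to $t_2$, and

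$$\Phi(t_2,0)=\delta^{-1/10}\big(\psi z^\top+o(1)\big),\qquad|z|\asymp1,$$

in operator norm.

The vector $\Theta(0)^\top z$ is an isotropic Gaussian with norm of order $\delta$. Take its direction as $\nu_1$, and put $r_2=\delta^{-1/10}|\Theta(0)^\top z|$. Then (18) gives the first estimate. The estimates for $\bar e$ and $(a,b)$ follow from Step 1 and the exponential convergence of the reference flow. The last claim follows from $|\dot W|\le C\rho$. Only $\gamma>1$ was used.

**Step 3: the case $L\ge3$.** Now $\|\mathcal A\|=m|\hat e||\hat\omega|$. By (17),

$$\|\Phi^{\pm1}\|\le K:=e^{2m\sqrt{\bar y}}.$$

Apply Step 1 up to $t_1=\log^2\delta$. We get $\rho\le C\delta$ on this interval and

$$|W(t_1)-\delta X|\le C\delta^{9/8},$$

where $X$ has the law described in Appendix C. By (9), $|\bar e(t_1)|\le C\delta^L$. The top parameters at $t_1$ are within $C\delta^{1/2}$ of $(a^\infty,b^\infty)$.

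Let $V$ start at $X$. Put $\widehat W(t)=\delta V(\alpha\delta^{L-2}(t-t_1))$, and let $\hat\rho=\delta r$ at the corresponding time. Then $\widehat W$ follows $\alpha\nabla F$. Let $t_2$ correspond to the stopping time of Proposition 2, and put $r_2=\delta\Lambda$. By Lemma 6, $\hat\rho$ is increasing up to a constant factor, and

$$\int_{t_1}^{t_2}\hat\rho^{L-2}dt\le C\log\Lambda,\qquad\int_{t_1}^{t_2}\hat\rho^Ldt\le Cr_2^2.$$

Work as long as $|W-\widehat W|\le\delta$, the lower biases have moved by at most $\delta$ since $t_1$, and the top parameters are within $\delta^{1/3}$ of $(a^\infty,b^\infty)$. Then $\rho\le C\hat\rho$, and (9) gives $|\bar e|\le C\hat\rho^L$. By (8), the readout and all biases move by at most $Cr_2^2$, and

$$\frac d{dt}|W-\widehat W|\le C\hat\rho^{L-2}\big(|W-\widehat W|+\delta^{4/3}\Lambda^2\big).$$

Therefore $|W-\widehat W|\le C\Lambda^{C_2}\delta^{9/8}$ for a constant $C_2\ge2$.

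If $\Lambda^{C_2}\delta^{1/8}\to0$, the working bounds persist until $t_2$, and all the claims follow. Since $\Lambda\le M^k$, this is the case for

$$\gamma>\gamma_0:=1+16kC_2.$$

Under (3) we have $\Lambda\le(\log M)^C$, so $\gamma>1$ suffices. The constant $K$ depends only on $m$ and a bound for $\bar y$. This gives the stated dependence of $\eta_*$. ∎

### D.3 Growth along a Stable Direction

Freeze the remainder $B=W(t_2)-r_2W^*$, so that $\|B\|=o(r_2)$. From now on, write

$$D=W-B,\qquad r=|D|,\qquad Y=D/r,\qquad\mu=G(W^*).$$

**Proposition 4.** For every sufficiently small constant $r_0$, the scale $r$ increases from $r_2$ to $r_0$. During this period, with constants independent of $r_0$,

$$|Y-W^*|+\sum_{l<L}\frac{|b_l|}r\le o(1)+Cr,\qquad\frac{|\bar e|}{r^{L-2}}+|(a,b)-(a^\infty,b^\infty)|\le C\delta^\varsigma+Cr^2,$$

$$\dot r/r=\alpha r^{L-2}\big(L\mu+O(r)+o(1)\big).\tag{19}$$

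*Proof.* Fix a small constant $d_1\le d_0$. Work as long as $r_2/2\le r\le r_0$ and the two left sides in the first line are at most $d_1$. Then $\rho\le2r$. In the time $d\tau=\alpha r^{L-2}dt$, started at $t_2$, (8) gives

$$Y'=\nabla G(Y)+O(\eta),\qquad(\log r)'=LG(Y)+O(\eta),$$

where

$$\eta=\|B\|/r+r+|\bar e|r^{2-L}+|(a,b)-(a^\infty,b^\infty)|.$$

If $d_1$ and $r_0$ are small, then $(\log r)'\ge L\mu/2$. Hence $r$ increases, $\tau\le C\log(1/\delta)$, and $\int_{t_2}^tr^Ldt\le Cr^2$. By (9),

$$|\bar e(t)|\le\delta^\varsigma r_2^{L-2}e^{-c(t-t_2)}+Cr^L.$$

Integrating (8) now gives the stated bounds on the biases and the top parameters. It follows that

$$\eta+\int\eta\,d\tau\le o(1)+Cr.$$

Let $d$ be the distance from $Y$ to the orbit of $W^*$. It starts at zero, and Lemma 4(c) gives $d'\le-\kappa d+C\eta$ almost everywhere. Thus $\int d\,d\tau\le C\int\eta\,d\tau$. Since $|Y'|\le C(d+\eta)$, we obtain $|Y-W^*|\le o(1)+Cr$. If $r_0$ is small compared with $d_1$, the working bounds persist until $r=r_0$. ∎

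## E Proofs of the Theorems

### E.1 Proof of Theorem 1

Let $T_{\rm eff}$ be the time at which $r=1/\log M$. Proposition 3 gives

$$|B-W(0)|\le\delta^\varsigma+\delta^{1/2}=o(r).\tag{20}$$

By Proposition 4,

$$W(T_{\rm eff})=W(0)+r\big(W^*+o(1)\big)$$

in the Euclidean norm. By (6), $|W_l(0)|=o(r)$ for $l=1$, and for every $l$ if $\gamma>2$. Since $W^*$ has the form (1), both limits in (2) follow. Equation (7) and $\bar e=o(1)$ give $R(T_{\rm eff})=R_0+o(1)$.

It remains to treat individual kernels. For fixed $x>0$, the fraction of entries of a spread vector that are smaller than $x/\sqrt M$ in absolute value is $O(x)+o(1)$. For $l\ge2$, the kernels of $W_l^*$ are $L^{-1/2}\nu_{l,\beta}\nu_{l-1,\beta'}v_l$. All but a fraction $O(x)+o(1)$ of them therefore have norm at least $cx^2/M$.

By Markov's inequality, all but a fraction $o(1)$ of the kernels of $W_l/r-W_l^*$ have norm $o(1/M)$. Let $M\to\infty$ and then $x\to0$. The first layer is treated in the same way, with the scale $M^{-1/2}$. ∎

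### E.2 Proof of Theorem 2

Let $\mathcal L$ be the linear space of parameters with

$$W_1(p)=\nu_1w_1(p),\qquad W_l(p)=w_l(p)\nu_l\nu_{l-1}^\top,\qquad b_l\in\mathbb R\nu_l,\qquad a_u\in\mathbb R\nu,$$

where the kernels $w_l$ are arbitrary. For $\theta\in\mathcal L$ we have $\nabla f_i^{\rm lin}(\theta)\in\mathcal L$.

Decompose $\theta-B=\theta^\parallel+\theta^\perp$ along $\mathcal L$ and its orthogonal complement, and put $\Xi=|\theta^\perp|$. Since the $\nu_l$ are spread, $\chi_+\le C\Xi+o(1)$ whenever $\theta^\parallel$ is bounded.

**Step 1: leaving the plateau.** Fix a constant $r_3\in(0,r_0)$. By Proposition 4 and D.1, we have $\Xi\le o(1)+Cr_3^2$ when $r=r_3$. By (19), the period $r_3\le r\le r_0$ has bounded duration.

At a time $t$ in this period, freeze the residuals and define

$$\mathcal F(\theta')=-\frac1n\sum_ie_i(t)f_i^{\rm lin}(\theta')=-\bar e\,f_0^{\rm lin}(\theta')-\frac1n\sum_ie_i(t)\,(f_i^{\rm lin}-f_0^{\rm lin})(\theta').$$

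Equation (10), the bound $|\bar e|\le o(1)+Cr^L$ and $\|B\|=o(1)$ give

$$\dot\theta=\nabla\mathcal F(\theta-B)+O(r^{L-1}\Xi)+o(1).$$

On the segment from $\theta^\parallel$ to $\theta-B$, the kernels equal $r(W^*+O(r)+o(1))$, and $Pa_u=\alpha\nu+O(r)+o(1)$. The kernel–kernel block of $\nabla^2\mathcal F$ on this segment is therefore

$$\alpha r^{L-2}\big(\nabla^2F(W^*)+O(r)+o(1)\big).$$

All other blocks are $O(r^{L-1})+o(1)$.

The kernel part of $\theta^\perp$ is orthogonal to $W^*$, and on such vectors (11) gives $\nabla^2F(W^*)\preceq L\mu I$. Also $\nabla\mathcal F(\theta^\parallel)\perp\theta^\perp$. Consequently, for small $r_0$,

$$\dot\Xi\le\alpha r^{L-2}\big(L\mu+Cr+o(1)\big)\Xi+o(1)\le\frac32\,\frac{\dot r}r\,\Xi+o(1).$$

Integration gives $\Xi\le Cr_3^2(r/r_3)^{3/2}+o(1)$. Hence $\Xi/r\le Cr_3^{1/2}+o(1)$, with $C$ independent of $r_3$.

For $r\le r_3$, Proposition 4 gives $|Y-W^*|\le Cr_3+o(1)$. Let $t_4$ be the time at which $r=r_0$. Letting $M\to\infty$ and then $r_3\to0$, we find that $\Xi(t_4)=o(1)$. We also find that $D$ is within $o(r)$ of $\mathcal L$, uniformly on $[T_{\rm eff},t_4]$.

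On this interval $|D_l|\ge cr$. By (6) and (20), $|B_l|=o(r)$ in the layers covered by (2). This proves (4) up to time $t_4$. Moreover, (7) and Proposition 4 give

$$R(t_4)=R_0-\alpha\mu r_0^L\big(1+O(r_0)\big)+o(1)\le R_0-c.$$

**Step 2: the one-channel flow.** Let $\theta^\circ$ be the gradient flow of $R^{\rm lin}$ started from $\theta^\parallel(t_4)$. It stays in $\mathcal L$. By Lemma 1 and Step 1, its loss is at most $R_0-c$.

Its outputs differ from a constant by at most $C|a|\prod_l|w_l|$. No constant has loss below $R_0$, so

$$|a|\prod_l|w_l|\ge c.\tag{21}$$

The vectors $\nabla_af_i^{\rm lin}$ are the maps $w_L*\cdots*w_1*x(i)$ plus a common multiple of $\mathbb 1$, placed in the channel $\nu$. By Assumption 4 and compactness, the matrix with these $n$ rows has least singular value at least $c\prod_l|w_l|$. With (21), this gives

$$|\nabla R^{\rm lin}|\ge\frac{c\sqrt{R^{\rm lin}}}{|a|},\qquad|\dot\theta^\circ|\le-C|a|\,\frac d{dt}\sqrt{R^{\rm lin}}.$$

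Dividing the second inequality by $|a|$ and integrating bounds $\log|a|$ from above. Integrating it again bounds the length of the trajectory. By (21), every $|w_l|$ is then bounded below. Furthermore,

$$|\theta^\circ(t)-\theta^\circ(\infty)|+\sqrt{R^{\rm lin}(\theta^\circ(t))}\le Ce^{-c(t-t_4)}.$$

**Step 3: comparison for all later times.** Along $\theta^\circ$ we have $\chi_+=o(1)$. Lemma 1 gives

$$\frac d{dt}|\theta-B-\theta^\circ|\le C|\theta-B-\theta^\circ|+o(1).$$

Thus $|\theta-B-\theta^\circ|=o(1)$ on $[t_4,t_4+S]$ for every fixed $S$.

By Lemma 1 and Step 2, the matrix $(\nabla_af_i)_i$ of the real network has least singular value at least $c$ in a $\|\cdot\|$-ball of fixed radius about $\theta^\circ(\infty)$. In this ball,

$$|\nabla R|\ge c\sqrt R,\qquad|\dot\theta|\le-C\frac d{dt}\sqrt R.$$

Take $S$ large. After time $t_4+S$, the real trajectory can travel a length of at most $Ce^{-cS}+o(1)$ inside the ball. It therefore never leaves the ball, and it converges to a point of zero loss. Letting $M\to\infty$ and then $S\to\infty$ yields

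$$\sup_{t\ge t_4}|\theta(t)-B-\theta^\circ(t)|=o(1).$$

In each layer of $\theta^\circ(t)$ the kernels are parallel, and the norm of the layer is bounded below. Since $|B_l|=o(1)$ in the layers covered by (2), relation (4) follows.

Finally, the last display, (20), and Propositions 3 and 4 give $\sup_{t\ge0}|W(t)-W(0)|\le C$. If $\gamma<2$ and $l\ge2$, then $|W_l(0)|\to\infty$ by (6). This proves (5). ∎
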